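\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{them}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\def\sgn{{\rm sgn}}
\def\co{{\rm co}}
\def\R{\mathbb{R}}
\def\G{\mathcal{G}}
\def\Path{\mathcal{P}}
\def\qed{\hfill$\square$\medskip}

\begin{document}

\title{\bf Agreement Rates with Compasses:\\ Inside and Outside the Convex Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that share a compass can reach agreement while moving outside the convex hull of their neighbors, provided that they respect a local supporting hyperrectangle. This paper asks whether leaving the convex hull makes agreement faster. We consider memoryless, time-invariant, $L$-Lipschitz protocols that use relative states on fixed undirected graphs. In dimension at least two, we prove that an anonymous protocol which obeys the convex hull condition, and has one-sided directional derivatives at agreement, converges on a path of $n$ agents at rate at most $L(1-\cos\frac{\pi}{n-1})$. This is exactly the rate of linear averaging, and a compass does not improve it. Under the $\gamma$-strict hyperrectangle condition with $0<\gamma<L/2$, the best rate that can be guaranteed on all connected graphs is exactly $(\sqrt{L-\gamma}-\sqrt{\gamma})^2$, independently of the number of agents. An anonymous piecewise linear protocol attains it. The gain is lost in cooperative--antagonistic networks. If an anonymous, directionally differentiable hyperrectangle protocol has a size-independent rate on cooperative paths, then a single antagonistic edge in the middle of the path makes its rate exponentially small in $n$.
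\end{abstract}

\section{Introduction}

Agreement protocols drive a network of agents to a common state through local interactions \cite{TBA,JLM}. The standard sufficient condition for nonlinear protocols asks each agent to move into the convex hull of its own state and those of its neighbors \cite{Moreau,LFM}. Meng, Shi, and Johansson \cite{MSJ} showed that agents with a common compass may use the supporting hyperrectangle of these states instead. They proved exponential agreement under a strict tangent cone condition, and remarked that shared directions lead to faster convergence. Their remark compares two convergence guarantees. It does not exclude that a well-chosen convex hull protocol is just as fast, especially if that protocol may also consult the compass.

Much is known about speed for scalar states. On a path of $n$ agents, linear iterations that give every agent comparable influence need time of order $n^2$ \cite{BDSX,OT09}. Olshevsky and Tsitsiklis \cite{OT10} extended this bound to differentiable nonlinear iterations that compute the average. The bound can be avoided with asymmetric weights fitted to the graph \cite{OT09,HB}, or with memory and an estimate of the network size \cite{Olsh}. It is also avoided by max-consensus, which in discrete time terminates after $\Delta$ rounds on a graph of diameter $\Delta$. Max-consensus violates the strict condition of \cite{MSJ}, and it fails on directed graphs that are only quasi-strongly connected. Shi and Johansson \cite{SJ} studied rules that mix the largest and smallest neighboring states, with contraction estimates that deteriorate exponentially in $n$. For the equal mixture, Amir, Nazarov, and Peres \cite{ANP} obtained a sharp bound of order $\Delta^2$ rounds. For vector states, contraction factors in dynamic networks are studied in \cite{CFN,AMS}, and \cite{AMS} gives lower bounds for coordinate-free algorithms. We know of no result that separates the two geometric conditions when the agents have a compass in both cases.

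In this paper, we give such a separation with exact constants on both sides. To be fast on a long path, an agent halfway between its two neighbors has to move. On the real line it can always move to the right. In the plane, an anonymous agent that stays in the convex hull has to choose one end of a segment, and no such choice is continuous in the direction of the segment. The hyperrectangle lets the agent step off the segment.

For memoryless, time-invariant, $L$-Lipschitz protocols based on relative states, and for fixed undirected graphs, we prove the following.
\begin{itemize}
\item In dimension $d\ge2$, no anonymous convex hull protocol with one-sided directional derivatives at agreement is faster on a path than linear averaging. We assume no smoothness, monotonicity, rotational symmetry, or conservation of the average. A bound of order $L/n^2$ also holds when the agents carry distinct labels, assigned in the worst way from a sufficiently large set.

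\item Under the $\gamma$-strict hyperrectangle condition with $0<\gamma<L/2$, a coordinatewise max--min protocol has rate at least $(\sqrt{L-\gamma}-\sqrt{\gamma})^2$ on every connected cooperative graph. No protocol satisfying this condition guarantees more, even if it is designed with knowledge of the graph.

\item For anonymous, directionally differentiable hyperrectangle protocols, a size-independent rate on cooperative paths forces an exponentially small rate on paths whose middle edge is antagonistic.
\end{itemize}

Section \ref{sec:prelim} collects the background, and Section \ref{sec:model} describes the model. The results are stated and discussed in Section \ref{sec:results}. They are proved in Section \ref{sec:coop} for cooperative networks and in Section \ref{sec:ant} for cooperative--antagonistic networks. Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

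Throughout, $\|\cdot\|$ is the maximum norm on $\R^d$, the vectors $e_1,\dots,e_d$ are the shared reference directions, and $a^+=\max\{a,0\}$.

\subsection{Convex analysis}

Let $z=(z_j)$ be a finite family of vectors in $\R^d$, and let $\mathcal{C}(z)$ be the convex hull of these vectors and the origin. Its tangent cone at the origin is
\[
\mathcal{T}(0,\mathcal{C}(z))=\Big\{\sum\nolimits_j a_jz_j:\ a_j\ge0\Big\}.
\]
The supporting hyperrectangle $\mathcal{H}(z)$ is the smallest axis-aligned hyperrectangle containing $\mathcal{C}(z)$. Thus
\[
\mathcal{H}(z)=\prod_{k=1}^d[-D^k(z),U^k(z)],\qquad U^k(z)=\max_j\,(z_{jk})^+,\qquad D^k(z)=\max_j\,(-z_{jk})^+ .
\]
The $\gamma$-strict tangent cone $\mathcal{T}_\gamma(0,\mathcal{H}(z))$ of \cite{MSJ} consists of the vectors $w$ such that, for every $k$,
\[
U^k(z)=0\ \Rightarrow\ w_k\le-\gamma D^k(z),\qquad D^k(z)=0\ \Rightarrow\ w_k\ge\gamma U^k(z).
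\]
Setting $\gamma=0$ gives the ordinary tangent cone $\mathcal{T}(0,\mathcal{H}(z))$.

\subsection{Graph theory}

Unless stated otherwise, a graph $\G=(\mathcal{V},\mathcal{E})$ is simple, undirected, and connected, with $\mathcal{V}=\{1,\dots,n\}$ and $n\ge2$. The neighbor set of node $i$ is $\mathcal{N}_i$, and the diameter is $\Delta$. The path $\Path_n$ has the edges $\{i,i+1\}$, $1\le i<n$. We use the following case of Ramsey's theorem \cite{Ramsey}.

\begin{lem}\label{lem:ramsey}
For every $n$ there is an integer $R(n)$ with the following property. If the three-element subsets of a set of size $R(n)$ are colored with two colors, then some subset of size $n$ has all its three-element subsets of the same color.
\end{lem}

\subsection{One-sided derivatives}

We write $\partial_-$ for the left derivative in time. The next fact is the usual formula for the derivative of a maximum \cite{Danskin}, with time reversed.

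\begin{lem}\label{lem:dini}
Let $V$ be the maximum of finitely many continuously differentiable functions $V_j$. Then $\partial_-V(t)$ exists and equals $\min\{\dot V_j(t):V_j(t)=V(t)\}$.
\end{lem}

\section{Multi-agent Network Model}\label{sec:model}

\subsection{Nonlinear multi-agent dynamics}

Agent $i$ has a state $x_i\in\R^d$. Each edge of a fixed graph $\G$ carries a sign $\sgn^{ij}=\sgn^{ji}$, equal to $+1$ if the edge is cooperative and to $-1$ if it is antagonistic \cite{Altafini}. The network is cooperative if all signs are $+1$. The states evolve by
\begin{equation}\label{eq:sys}
\dot x_i=f^i\big((z_{ij})_{j\in\mathcal{N}_i}\big),\qquad z_{ij}=\sgn^{ij}x_j-x_i .
\end{equation}
All vectors are expressed in the shared frame, so every rule $f^i$ may use the compass.

\begin{assum}\label{as:lip}
Every rule satisfies $\|f^i(z)-f^i(z')\|\le L\max_j\|z_j-z'_j\|$.
\end{assum}

\begin{assum}\label{as:dir}
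For every rule and every $z$, the limit $\bar f^i(z)=\lim_{\varepsilon\downarrow0}f^i(\varepsilon z)/\varepsilon$ exists.
\end{assum}

Assumption \ref{as:lip} fixes the time scale. It also makes the solutions of \eqref{eq:sys} unique, global, and continuously differentiable. Assumption \ref{as:dir} does not require $\bar f^i$ to be linear. It holds for all positively homogeneous rules, and for all rules that vanish at the origin and are built from smooth functions by finitely many compositions, maxima, and minima.

\subsection{Local information}

\begin{defn}
A protocol $f$ assigns rules $f^1,\dots,f^n$ to every graph. It is anonymous if $f^i$ is a symmetric function of its arguments that depends only on the degree of $i$. A labeled protocol acts on graphs whose nodes carry distinct labels from a given set. Its rule $f^i$ depends only on the labels of $i$ and of its neighbors, and the arguments of $f^i$ are indexed by the labels of the neighbors.
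\end{defn}

\subsection{Agreement metrics}

We measure disagreement by $E(x)=\max_{\{i,j\}\in\mathcal{E}}\|z_{ij}\|$. In a cooperative network, $E(x)\le\max_{i,j}\|x_i-x_j\|\le\Delta E(x)$.

\begin{defn}\label{def:rate}
The agreement rate $\lambda(f,\G)$ is the supremum of the numbers $\lambda>0$ for which there are $C,\delta>0$ such that
\[
E(x(0))\le\delta\quad\Rightarrow\quad E(x(t))\le Ce^{-\lambda t}E(x(0))\quad\text{for all }t\ge0 .
\]
The rate is zero if there is no such $\lambda$.
\end{defn}

The constants $C$ and $\delta$ may depend on the graph. This makes upper bounds on the rate stronger. Our convergence estimate will be global, with an explicit $C$.

\section{Main Results}\label{sec:results}

We compare three conditions, each required for all rules and all $z$.

\begin{assum}[Convex hull]\label{as:hull}
$f^i(z)\in\mathcal{T}(0,\mathcal{C}(z))$.
\end{assum}

\begin{assum}[Hyperrectangle]\label{as:box}
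$f^i(z)\in\mathcal{T}(0,\mathcal{H}(z))$.
\end{assum}

\begin{assum}[Strict hyperrectangle]\label{as:strict}
$f^i(z)\in\mathcal{T}_\gamma(0,\mathcal{H}(z))$.
\end{assum}

Assumption \ref{as:hull} is weaker than the relative interior condition of \cite{LFM}. Assumption \ref{as:strict} is the condition of \cite{MSJ}. Each of them implies Assumption \ref{as:box}.

\subsection{Cooperative networks}

The first result limits the speed of convex hull protocols.

\begin{them}\label{thm:hull}
Let $d\ge2$, and let Assumptions \ref{as:lip}, \ref{as:dir}, and \ref{as:hull} hold.
\begin{enumerate}
\item[(i).] If $f$ is anonymous, then for every $n\ge3$,
\begin{equation}\label{eq:diff}
\lambda(f,\Path_n)\le L\Big(1-\cos\frac{\pi}{n-1}\Big).
\end{equation}
Equality holds for linear averaging, $f^i(z)=\frac{L}{|\mathcal{N}_i|}\sum_jz_j$.
\item[(ii).] Let $n\ge4$ be even, and let $f$ be a labeled protocol with at least $R(n)$ available labels. Then $\lambda(f,\Path_n)\le L(1-\cos\frac{\pi}{n-2})$ for some labeling of $\Path_n$.
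\end{enumerate}
\end{them}

For the hyperrectangle condition, consider the anonymous max--min protocol whose $k$th coordinate is
\begin{equation}\label{eq:maxmin}
f^{ik}(z)=(L-\gamma)\,U^k(z)-\gamma\,D^k(z),\qquad k=1,\dots,d .
\end{equation}

\begin{them}\label{thm:box}
Let $d\ge1$ and $0<\gamma<L/2$, and put
\[
\lambda^*=\big(\sqrt{L-\gamma}-\sqrt\gamma\big)^2,\qquad \rho=\sqrt{(L-\gamma)/\gamma}.
\]
\begin{enumerate}
\item[(i).] Protocol \eqref{eq:maxmin} satisfies Assumptions \ref{as:lip}, \ref{as:dir}, and \ref{as:strict}. On every fixed, undirected, connected, cooperative graph, and for every initial state,
\begin{equation}\label{eq:fast}
\max_{i,j}\|x_i(t)-x_j(t)\|\le\Delta^2\rho^{\Delta-1}e^{-\lambda^*t}E(x(0)),\qquad t\ge0 .
\end{equation}
\item[(ii).] Every protocol satisfying Assumptions \ref{as:lip} and \ref{as:strict}, anonymous or not, has $\lambda(f,\Path_n)\le\lambda^*+2L/(n-1)$.
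\end{enumerate}
Consequently $\max_f\inf_{\G}\lambda(f,\G)=\lambda^*$, where $f$ ranges over the protocols in (ii) and $\G$ over the graphs in (i).
\end{them}

\begin{remark}
The separation also holds in finite time. By \eqref{eq:fast}, protocol \eqref{eq:maxmin} reduces $E$ by a factor $\epsilon$ within time $(\Delta\ln\rho+2\ln\Delta+\ln\frac1\epsilon)/\lambda^*$. On $\Path_n$ this is $O(n+\ln\frac1\epsilon)$ for fixed $L$ and $\gamma$. The solution constructed for Theorem \ref{thm:hull}(i), together with Lemma \ref{lem:blow}, shows that the protocols considered there need worst-case time at least $\frac{2(n-1)^2}{\pi^2L}\ln\frac1\epsilon$.
\end{remark}

\begin{remark}
Theorem \ref{thm:hull} fails for $d=1$, where \eqref{eq:maxmin} is itself a convex hull protocol. It also fails for rules fitted to the whole graph, since the agents can then follow a leader along a spanning tree. In Theorem \ref{thm:box}, the restriction $\gamma<L/2$ excludes only a boundary case. Indeed, comparing the inputs $(0,e_1)$ and $(-e_1,0)$ shows that Assumptions \ref{as:lip} and \ref{as:strict} force $\gamma\le L/2$.
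\end{remark}

\begin{remark}
The rule \eqref{eq:maxmin} is not new. In each coordinate it is a continuous-time version of the algorithm of \cite{SJ}, and its right-hand side is a biased infinity Laplacian \cite{PPS,PS}. The number $\lambda^*$ is familiar as the spectral gap of a biased random walk on a half-line. Theorem \ref{thm:box} shows that this number governs the nonlinear flow on every graph, without any bound on degrees or volume growth, and that it is optimal. The argument for max-consensus does not apply, because for $\gamma>0$ the largest state decreases and can pass from one agent to another.
\end{remark}

The hyperrectangle does not depend on the order or the orientation of the axes. The next result shows that a size-independent rate needs their orientation, but not their order. Let $\Gamma$ be a group of signed permutation matrices, describing what the compass leaves undetermined. Call $f$ $\Gamma$-equivariant if $f^i((Qz_j)_j)=Qf^i(z)$ for all $Q\in\Gamma$.

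\begin{pro}\label{pro:sign}
There is an anonymous $\Gamma$-equivariant protocol satisfying Assumptions \ref{as:lip}, \ref{as:dir}, and \ref{as:box}, with $\inf_\G\lambda(f,\G)>0$ over cooperative graphs, if and only if $Qe_k\neq-e_k$ for all $Q\in\Gamma$ and all $k$.
\end{pro}

Two planar examples illustrate the theorems.

\medskip
\noindent{\bf Example 1.} A natural use of a compass inside the convex hull is to favor northern neighbors. Let each agent average the vectors $(1+\frac12\cos\vartheta_{ij})z_{ij}$, where $\vartheta_{ij}$ is the angle between $z_{ij}$ and north. For agents on an east--west line, this is linear averaging again. Theorem \ref{thm:hull} shows that a more elaborate choice of weights, subject to its assumptions, cannot remove the slow solutions.

\medskip
\noindent{\bf Example 2.} Take \eqref{eq:maxmin} with $L=1$ and $\gamma=0.1$. An agent whose neighbors are at $\pm(1,-1)$ relative to it has velocity $(0.8,0.8)$, which is perpendicular to the local convex hull. The rate is at least $\lambda^*=0.4$ on every cooperative graph. On a path of $1001$ agents, the bound \eqref{eq:diff} is below $5\cdot10^{-6}$.

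\subsection{Cooperative--antagonistic networks}

For $n=2m$, let $\Path_n^-$ be the path in which only the edge $\{m,m+1\}$ is antagonistic. Then $E(x)=0$ means that the two halves agree on opposite values. Linear averaging has the same rate on $\Path_n^-$ as on $\Path_n$, by the gauge transformation of \cite{Altafini}. Define
\[
\Lambda(q)=L\big(1-2\sqrt{q(1-q)}\big),\qquad 0\le q\le\tfrac12 .
\]
This function decreases strictly from $L$ to $0$, and $\Lambda(\gamma/L)=\lambda^*$.

\begin{them}\label{thm:ant}
Let $d\ge1$, let $f$ be anonymous, and let Assumptions \ref{as:lip}, \ref{as:dir}, and \ref{as:box} hold. For every even $n\ge4$ we have $\lambda(f,\Path_n^-)\le L(1-\cos\frac{\pi}{n-1})$. If moreover $\inf_N\lambda(f,\Path_N)\ge\Lambda(q)$ for some $q\in(0,\frac12)$, then
\[
\lambda(f,\Path_n^-)\le2L\Big(\frac{q}{1-q}\Big)^{n/2-1}.
\]
\end{them}

In \cite{MSJ}, convergence under the strict hyperrectangle condition was shown to hold for every pattern of signs. Theorem \ref{thm:ant} shows that the speed of a fast anonymous protocol depends on even a single sign.

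\section{Cooperative Multi-agent Systems}\label{sec:coop}

The upper bounds on the rate come from collinear solutions on a path, which we study in Sections \ref{sec:lines} and \ref{sec:slow}. The estimate \eqref{eq:fast} comes from the invariant set of Section \ref{sec:inv}.

\subsection{Invariant lines}\label{sec:lines}

\begin{defn}
A line system is a system for ordered scalars $y_1\le\dots\le y_n$ of the form
\[
\dot y_i=\phi_i(g_{i-1},g_i),\qquad g_i=y_{i+1}-y_i\ \ (1\le i<n),\qquad g_0=g_n=0 .
\]
Here each $\phi_i:[0,\infty)^2\to\R$ is $L$-Lipschitz in the maximum norm and satisfies $\phi_i(a,0)\le0\le\phi_i(0,b)$. The function $\phi_1$ depends only on $b$, and $\phi_n$ only on $a$.
\end{defn}

Consider \eqref{eq:sys} on $\Path_n$ under Assumption \ref{as:lip}. Let $u$ be any vector with $\|u\|=1$ if Assumption \ref{as:hull} holds, or let $u=\pm e_k$ if Assumption \ref{as:box} holds. In both cases
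\begin{equation}\label{eq:restrict}
f^i(-au,bu)=\phi_i(a,b)\,u,
\end{equation}
with the missing argument omitted for $i=1,n$, defines a line system. Each of its solutions gives a solution $x_i=y_iu$ of \eqref{eq:sys} with $E(x)=\max_ig_i$.

Every line system satisfies
\begin{equation}\label{eq:basic}
-La\le\phi_i(a,b)\le Lb .
\end{equation}
Hence $\dot g_i\ge-2Lg_i$, and positive gaps stay positive.

\begin{lem}\label{lem:product}
Let $0\le q\le\frac12$ and $p=1-q$. Suppose that a line system satisfies
\begin{equation}\label{eq:sector}
-L(pa-qb)^+\le\phi_i(a,b)\le L(pb-qa)^+,\qquad 1<i<n .
\end{equation}
If all gaps initially equal $\delta>0$, then $\max_ig_i(t)\ge\delta e^{-\mu t}$ with $\mu=\Lambda(q)+2L/(n-1)$.
\end{lem}

{\it Proof.} We have
\[
\frac{d}{dt}\sum_{i=1}^{n-1}\ln g_i=-\frac{\phi_1}{g_1}+\frac{\phi_n}{g_{n-1}}+\sum_{i=2}^{n-1}\phi_i\Big(\frac1{g_{i-1}}-\frac1{g_i}\Big).
\]
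The first two terms are each at least $-L$ by \eqref{eq:basic}. Consider a negative term of the last sum, and write $a=g_{i-1}$ and $b=g_i$. Either $\phi_i>0$ and $b<a$, or $\phi_i<0$ and $b>a$. In the first case, \eqref{eq:sector} shows that the term is at least
\[
L(pb-qa)\Big(\frac1a-\frac1b\Big)=L\Big(p\frac ba+q\frac ab-1\Big)\ge-\Lambda(q).
\]
The second case is the same with $p$ and $q$ exchanged. So the geometric mean of the gaps is at least $\delta e^{-\mu t}$. \qed

\subsection{Slow solutions}\label{sec:slow}

Call a line system homogeneous if all $\phi_i$ are positively homogeneous of degree one. For $1<i<n$ we then write
\[
\phi_i(a,b)=(a+b)\,\varphi_i\Big(\frac{b}{a+b}\Big),\qquad\varphi_i(\tau)=\phi_i(1-\tau,\tau).
\]
The function $\varphi_i$ is $L$-Lipschitz on $[0,1]$, and $\varphi_i(0)\le0\le\varphi_i(1)$. Let $\tau_i^-$ and $\tau_i^+$ be its smallest and largest zeros. Then $\varphi_i<0$ to the left of $\tau_i^-$, and $\varphi_i>0$ to the right of $\tau_i^+$. Call the system nondegenerate if $\phi_i(0,1)>0$ for $i<n$ and $\phi_i(1,0)<0$ for $i>1$. In that case $0<\tau_i^-\le\tau_i^+<1$.

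Between $\tau_i^-$ and $\tau_i^+$ the sign of $\varphi_i$ is arbitrary, and no comparison principle is available. We therefore construct an exact solution that avoids this range.

\begin{lem}\label{lem:eigen}
For a nondegenerate homogeneous line system, there are $\mu>0$ and $y_1<\dots<y_n$, with $y_1<0<y_n$, such that
\begin{equation}\label{eq:eigen}
\phi_i(g_{i-1},g_i)=-\mu y_i,\qquad i=1,\dots,n .
\end{equation}
Moreover, for $1<i<n$, the ratio $\tau_i=g_i/(g_{i-1}+g_i)$ satisfies $\tau_i<\tau_i^-$ if $y_i>0$, and $\tau_i>\tau_i^+$ if $y_i<0$.
\end{lem}

{\it Proof.} We first solve a truncated problem and then remove the truncation.

\noindent{\it (Step I).} For $1<i<n$, replace $\varphi_i$ by zero on $[\tau_i^-,\tau_i^+]$, and let $\tilde\phi_i$ be the corresponding homogeneous function. Put $\tilde\phi_1=\phi_1$ and $\tilde\phi_n=\phi_n$. These functions are continuous, satisfy \eqref{eq:basic}, and agree with $\phi_i$ when $a=0$ or $b=0$. On the simplex $\{g\in[0,\infty)^{n-1}:\sum_ig_i=1\}$, define
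\[
G_i(g)=\tilde\phi_{i+1}(g_i,g_{i+1})-\tilde\phi_i(g_{i-1},g_i)\ge-2Lg_i .
\]
Dividing $G(g)+3Lg$ by the sum of its entries gives a continuous map of the simplex into itself. By Brouwer's theorem, $G(g)=-\mu g$ for some $g$ in the simplex and some real $\mu$.

Suppose that $g_i=0$ for some $1\le i<n$. Then $\phi_{i+1}(0,g_{i+1})=\phi_i(g_{i-1},0)$. The left side is nonnegative and the right side is nonpositive, so nondegeneracy gives $g_{i-1}=g_{i+1}=0$. Repeating this gives $g=0$, which is impossible. Hence all gaps are positive. Summing the equations $G_i(g)=-\mu g_i$ now gives $\mu=\phi_1(0,g_1)-\phi_n(g_{n-1},0)>0$.

\noindent{\it (Step II).} Put $y_i=-\tilde\phi_i(g_{i-1},g_i)/\mu$. Then $y_{i+1}-y_i=g_i$ and $y_1<0<y_n$. Let $1<i<n$. If $y_i>0$, then $\tilde\phi_i<0$, so $\tau_i<\tau_i^-$. If $y_i<0$, then $\tau_i>\tau_i^+$. In both cases the truncation is inactive and \eqref{eq:eigen} holds at $i$.

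At most one index has $y_i=0$. If there is one, multiply all $y_j$ with $j>i$ by a common positive factor, chosen so that $\tau_i=\tau_i^-$. Then \eqref{eq:eigen} holds at $i$. For $j>i$ the numbers $g_{j-1}$, $g_j$, and $y_j$ are multiplied by the same factor, and for $j<i$ they do not change. All other conclusions are therefore preserved. \qed

Let $c=(n+1)/2$ and $0<q\le\frac12$. We say that an index $1<i<n$ is $q$-outward if
\[
\varphi_i(q)\ge0\ \text{ in the case } i>c,\qquad\varphi_i(1-q)\le0\ \text{ in the case } i<c .
\]
Nothing is required if $i=c$. For $q=\frac12$, the condition says that agent $i$, when halfway between its neighbors, does not move toward the middle of the path.

\begin{lem}\label{lem:slow}
In each of the following cases, a homogeneous line system has a solution $e^{-\mu t}y$ with $y_1<y_n$, where $\mu\ge0$ obeys the stated bound.
\begin{enumerate}
\item[(i).] If $n\ge3$ and all $1<i<n$ are $\frac12$-outward, then $\mu\le L(1-\cos\frac\pi{n-1})$.
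\item[(ii).] If $n=2m\ge4$ and all $1<i<n$ other than $m$ and $m+1$ are $\frac12$-outward, then $\mu\le L(1-\cos\frac\pi{n-2})$.
\item[(iii).] If $n=2m\ge4$ and all $1<i<n$ are $q$-outward, then $\mu\le2L(\frac q{1-q})^{m-1}$.
\end{enumerate}
\end{lem}

{\it Proof.} By homogeneity, \eqref{eq:eigen} says that $e^{-\mu t}y$ is a solution. In cases (i) and (ii), set $q=\frac12$. The first two steps treat nondegenerate systems.

\noindent{\it (Step I).} Take $y$ and $\mu$ from Lemma \ref{lem:eigen}, and let $m=\lfloor c\rfloor$. Replacing $y_i$ by $-y_{n+1-i}$ and $\phi_i(a,b)$ by $-\phi_{n+1-i}(b,a)$ preserves our hypotheses and the conclusions of that lemma. So we may assume that $y_{\lfloor c\rfloor}+y_{\lceil c\rceil}\ge0$. Then $y_i>0$ for $i>m$.

If $m<i<n$ is $q$-outward, then $\tau_i<\tau_i^-\le q$. Hence $-\varphi_i(\tau_i)\le L(\tau_i^--\tau_i)\le L(q-\tau_i)$. For these $i$, and for the last agent by \eqref{eq:basic}, we get
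\begin{equation}\label{eq:super}
\mu y_i\le L\big(qg_{i-1}-(1-q)g_i\big),\qquad\mu y_n\le Lg_{n-1}.
\end{equation}
In case (iii), it follows that $g_i\le\frac q{1-q}g_{i-1}$ for $m<i<n$. Thus $\mu y_n\le L(\frac q{1-q})^{m-1}g_m$. Since $y_n\ge y_{m+1}\ge g_m/2$, the bound in (iii) holds.

\noindent{\it (Step II).} In case (i), put $l=m$ and $\nu=c$. In case (ii), put $l=\nu=m+1$. Define
\[
\theta=\frac{\pi}{2(n-\nu)},\qquad w_i=\sin\big(\theta(i-\nu)\big),\qquad\mu_0=L(1-\cos\theta).
\]
The number $\mu_0$ is the claimed bound, and $w_i>0$ for $l<i\le n$. The inequalities \eqref{eq:super} read
\[
\mu y_i\le\tfrac L2(2y_i-y_{i-1}-y_{i+1})\quad(l<i<n),\qquad\mu y_n\le L(y_n-y_{n-1}),
\]
and the pair $(w,\mu_0)$ satisfies them with equality. With $J_i=w_iy_{i+1}-w_{i+1}y_i$, we obtain
\[
(\mu-\mu_0)w_iy_i\le\tfrac L2(J_{i-1}-J_i)\quad(l<i<n),\qquad\tfrac12(\mu-\mu_0)w_ny_n\le\tfrac L2J_{n-1}.
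\]
The right sides add up to $\frac L2J_l$. If $\nu=l$, then $J_l=-w_{l+1}y_l\le0$. Otherwise $\nu=l+\frac12$, and $J_l=-w_{l+1}(y_l+y_{l+1})\le0$. Therefore $\mu\le\mu_0$.

\noindent{\it (Step III).} For a general homogeneous system and $0<\varepsilon<1$, consider
\[
\phi_i^\varepsilon(a,b)=(1-\varepsilon)\phi_i(a,b)+\varepsilon L\big((1-q_i)b-q_ia\big),
\]
where $q_1=0$, $q_n=1$, $q_i=1-q$ for $1<i<c$, and $q_i=q$ for $c\le i<n$. This is a nondegenerate homogeneous line system with the same $q$-outward indices. Take its solution of \eqref{eq:eigen} from the previous steps, scaled so that $y_n-y_1=1$. Since $y_1<0<y_n$, the pairs $(y,\mu)$ are bounded. A limit point as $\varepsilon\to0$ satisfies \eqref{eq:eigen} for the original system, with the same bound on $\mu$. \qed

\subsection{A shrinking invariant set}\label{sec:inv}

We turn to protocol \eqref{eq:maxmin} on an arbitrary cooperative graph. Its coordinates are decoupled, so we take $d=1$. With $\alpha=L-\gamma=\gamma\rho^2$, it reads
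\[
\dot x_i=\alpha U_i-\gamma D_i,\qquad U_i=\max_{j\in\mathcal{N}_i\cup\{i\}}(x_j-x_i),\qquad D_i=\max_{j\in\mathcal{N}_i\cup\{i\}}(x_i-x_j).
\]
We will bound the largest drop $D_i$ at each agent in terms of its largest rise $U_i$. The bound comes from a solution on a half-line, in the spirit of the comparisons with one-dimensional models in \cite{AC,ANP}. For real $s$, define
\[
\beta(s)=s\rho^{s-1},\qquad h(s)=\alpha\beta(s)-\gamma\beta(s+1)=\gamma\rho^s\big((\rho-1)s-1\big).
\]
The function $\beta$ maps $[0,\infty)$ onto itself and has a positive derivative there. Since $\lambda^*=\gamma(\rho-1)^2$, direct substitution gives
\begin{equation}\label{eq:hid}
h(s)-h(s-1)=\lambda^*\beta(s).
\end{equation}
Also $h'(s)=\gamma\rho^s[(\rho-1)s\ln\rho+\rho-1-\ln\rho]$. The bracket increases with $s$ and is positive at $s=0$. Thus $h$ first decreases and then increases, and it is increasing on $[0,\infty)$. By \eqref{eq:hid} we have $h(-1)=h(0)$, so $h\le h(0)$ on $[-1,0]$. It follows that
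\begin{equation}\label{eq:hmon}
h(s')\ge h(s)\qquad\text{whenever } s\ge-1\text{ and } s'\ge\max\{s,0\}.
\end{equation}

\begin{lem}\label{lem:inv}
Let $\eta(t)=\eta_0e^{-\lambda t}$, where $\eta_0>E(x(0))$ and $0<\lambda<\lambda^*$. Define $s_i(t),r_i(t)\ge0$ by $U_i=\eta\beta(s_i)$ and $D_i=\eta\beta(r_i)$. Then $r_i(t)<s_i(t)+1$ for all $i$ and all $t\ge0$.
\end{lem}

{\it Proof.} Since $\beta(1)=1$, we have $r_i(0)<1$ for all $i$. Suppose that the claim first fails at time $T>0$, at agent $i$. Then $\partial_-(r_i-s_i)(T)\ge0$. From now on all quantities are evaluated at $T$, and $s=s_i$. We have $r_j\le s_j+1$ for all $j$, with equality at $i$. Hence
\begin{equation}\label{eq:vel}
\dot x_j\ge\eta h(s_j)\quad\text{for all }j,\qquad\dot x_i=\eta h(s).
\end{equation}

\noindent{\it (Step I).} We show that the drop at $i$ shrinks at rate at least $\lambda^*$. Since $D_i=\eta\beta(s+1)>0$, Lemma \ref{lem:dini} gives a neighbor $l$ with $D_i=x_i-x_l$ and $\partial_-D_i=\dot x_i-\dot x_l$. The graph is undirected, so $U_l\ge D_i$, that is, $s_l\ge s+1$. By \eqref{eq:hid}--\eqref{eq:vel},
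\[
\partial_-D_i\le\eta\big(h(s)-h(s+1)\big)=-\lambda^*D_i .
\]

\noindent{\it (Step II).} We show that the rise at $i$ shrinks at rate at most $\lambda^*$. Lemma \ref{lem:dini} gives $j\in\mathcal{N}_i\cup\{i\}$ with $U_i=x_j-x_i$ and $\partial_-U_i=\dot x_j-\dot x_i$. Since $i\in\mathcal{N}_j\cup\{j\}$, we have $D_j\ge U_i$. Thus $s_j\ge r_j-1\ge s-1$. By \eqref{eq:hid}--\eqref{eq:vel},
\[
\partial_-U_i\ge\eta\big(h(s-1)-h(s)\big)=-\lambda^*U_i .
\]

\noindent{\it (Step III).} Differentiating $\beta(r_i)=D_i/\eta$ and $\beta(s_i)=U_i/\eta$ from the left gives
\[
\partial_-(r_i-s_i)\le-(\lambda^*-\lambda)\Big(\frac{\beta(s+1)}{\beta'(s+1)}-\frac{\beta(s)}{\beta'(s)}\Big).
\]
The function $\beta(s)/\beta'(s)=s/(1+s\ln\rho)$ is strictly increasing on $[0,\infty)$. So the right side is negative, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:hull}}

By Lemma \ref{lem:blow} in the Appendix, we may replace $f$ by $\bar f$. The line systems \eqref{eq:restrict} are then homogeneous. It remains to find a direction to which Lemma \ref{lem:slow} applies. The sphere $\mathcal{S}=\{u:\|u\|=1\}$ is connected because $d\ge2$.

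\noindent{\it Part (i).} By Assumption \ref{as:hull}, the rule for two neighbors satisfies $f^i(-u,u)=\kappa(u)u$ for a continuous function $\kappa:\mathcal{S}\to\R$. Anonymity gives $f^i(u,-u)=f^i(-u,u)$, so $\kappa(-u)=-\kappa(u)$. Hence $\kappa(u)=0$ for some $u$. In this direction $\varphi_i(\frac12)=\kappa(u)/2=0$ for all $1<i<n$. Lemma \ref{lem:slow}(i) gives a solution with $E(x(t))=e^{-\mu t}E(x(0))>0$, and all its positive multiples are solutions too. This proves \eqref{eq:diff}.

Linear averaging on $\Path_n$ has the eigenvectors $\big(\cos\frac{\pi k(i-1)}{n-1}\big)_{i=1}^n$, with eigenvalues $-L(1-\cos\frac{\pi k}{n-1})$, for $k=0,\dots,n-1$. So it attains the bound.

\noindent{\it Part (ii).} We neutralize the labels by Ramsey's theorem, a device used for local algorithms in \cite{NS}. Keep only $R(n)$ of the labels and order them. For distinct labels $I,J,K$, let $\kappa_{IJK}(u)u$ be the velocity of an agent labeled $J$ whose two neighbors, labeled $I$ and $K$, have the relative states $-u$ and $u$, respectively. These functions are continuous, and
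\begin{equation}\label{eq:odd}
\kappa_{KJI}(-u)=-\kappa_{IJK}(u).
\end{equation}
Let $\mathcal{S}^+$ be the set of $u\in\mathcal{S}$ for which some sequence of $n$ distinct labels has $\kappa_{IJK}(u)\ge0$ for all its three-term subsequences $(I,J,K)$. Define $\mathcal{S}^-$ in the same way with $\kappa_{IJK}(u)\le0$.

Both sets are closed, since there are finitely many sequences. They cover $\mathcal{S}$: color each triple $I<J<K$ according to whether $\kappa_{IJK}(u)\ge0$, and apply Lemma \ref{lem:ramsey}. Reversing a sequence and using \eqref{eq:odd} shows that $\mathcal{S}^-=-\mathcal{S}^+$, so neither set is empty. By connectedness, they have a common point $u$.

Let $n=2m$. Label the agents $1,\dots,m$ with the first $m$ terms of a sequence witnessing $u\in\mathcal{S}^-$. A sequence witnessing $u\in\mathcal{S}^+$ contains at least $m$ unused labels. Give $m$ of these, in their order, to the agents $m+1,\dots,n$. In the direction $u$, all indices $1<i<n$ other than $m$ and $m+1$ are now $\frac12$-outward. Lemma \ref{lem:slow}(ii) gives the bound. \qed

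\subsection{Proof of Theorem \ref{thm:box}}

\noindent{\it Part (i).} The functions $U^k$ and $D^k$ are $1$-Lipschitz and positively homogeneous, which gives Assumptions \ref{as:lip} and \ref{as:dir}. Assumption \ref{as:strict} holds because $L-\gamma\ge\gamma$.

It suffices to prove \eqref{eq:fast} for $d=1$. We apply Lemma \ref{lem:inv} to maxima over balls, as in comparison with cones \cite{PPS}. Fix $t$ and an agent with the smallest state. Let $M_l$ be the largest state within graph distance $l$ of this agent. For $1\le l\le\Delta+1$, define $\sigma_l\ge0$ by $M_l-M_{l-1}=\eta(t)\beta(\sigma_l)$. Then $\sigma_{\Delta+1}=0$.

We claim that $\sigma_l\le\sigma_{l+1}+1$ for $1\le l\le\Delta$. This is clear if $\sigma_l=0$. Otherwise, $M_l$ is attained by an agent $i$ at distance exactly $l$. That agent has a neighbor at distance $l-1$, and all its neighbors are within distance $l+1$. Hence $D_i\ge M_l-M_{l-1}$ and $U_i\le M_{l+1}-M_l$. Lemma \ref{lem:inv} gives $\sigma_l\le r_i<s_i+1\le\sigma_{l+1}+1$, as claimed.

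Therefore $\sigma_l\le\Delta+1-l$, and
\[
\max_ix_i(t)-\min_ix_i(t)=M_\Delta-M_0\le\eta(t)\sum_{s=1}^\Delta\beta(s)\le\eta_0e^{-\lambda t}\Delta^2\rho^{\Delta-1}.
\]
Letting $\eta_0\downarrow E(x(0))$ and $\lambda\uparrow\lambda^*$ proves \eqref{eq:fast}.

\noindent{\it Part (ii).} Consider the line system \eqref{eq:restrict} with $u=e_1$. For $1<i<n$, Assumptions \ref{as:lip} and \ref{as:strict} give
\begin{align*}
\phi_i(a,b)&\le\phi_i(a+b,0)+Lb\le Lb-\gamma(a+b),\\
\phi_i(a,b)&\ge\phi_i(0,a+b)-La\ge\gamma(a+b)-La .
\end{align*}
So \eqref{eq:sector} holds with $q=\gamma/L$. Lemma \ref{lem:product} applies for arbitrarily small $\delta$ and gives the bound. \qed

\subsection{Proof of Proposition \ref{pro:sign}}

Suppose that $Qe_k=-e_k$ for some $Q\in\Gamma$, and let $f$ be an anonymous $\Gamma$-equivariant protocol satisfying the three assumptions. By Lemma \ref{lem:blow} we may take $f$ homogeneous. Assumption \ref{as:box} gives $f^i(-e_k,e_k)=\kappa e_k$ for some scalar $\kappa$. Applying $Q$ gives $f^i(e_k,-e_k)=-\kappa e_k$, so $\kappa=0$ by anonymity. Lemma \ref{lem:slow}(i) with $u=e_k$ shows that \eqref{eq:diff} holds. Hence $\inf_\G\lambda(f,\G)=0$.

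Conversely, suppose that there are no such $Q$ and $k$. Then no orbit of $\Gamma$ on $\{\pm e_1,\dots,\pm e_d\}$ meets its own negative. Choose one orbit from each opposite pair. The union of the chosen orbits is a basis that $\Gamma$ permutes. Protocol \eqref{eq:maxmin} with $\gamma=L/4$, written in this basis, is $\Gamma$-equivariant. Theorem \ref{thm:box}(i) gives the remaining properties. \qed

\section{Cooperative--antagonistic Multi-agent Systems}\label{sec:ant}

An antagonistic edge has the same effect as reversing the compasses on one side of it. We use this to reduce Theorem \ref{thm:ant} to Lemma \ref{lem:slow}. By Lemma \ref{lem:blow}, we may again assume that $f$ is homogeneous, since passing to $\bar f$ decreases none of the rates involved.

\subsection{Invariant lines}

Let $u=\pm e_1$. On cooperative paths, anonymity makes all the functions $\varphi_i$ obtained from \eqref{eq:restrict} equal to one function $\varphi$. Let $\tau^-$ and $\tau^+$ be its extreme zeros. Again by anonymity, replacing $u$ by $-u$ replaces $\varphi(\tau)$ by $-\varphi(1-\tau)$.

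On $\Path_n^-$ with $n=2m\ge4$, put $x_i=-y_iu$ for $i\le m$ and $x_i=y_iu$ for $i>m$. Then $z_{ij}=(y_j-y_i)(-u)$ for $i\le m$, and $z_{ij}=(y_j-y_i)u$ for $i>m$. For ordered $y$, system \eqref{eq:sys} thus becomes a homogeneous line system with $E(x)=\max_ig_i$ and
\begin{equation}\label{eq:gauge}
\varphi_i(\tau)=-\varphi(1-\tau)\quad(1<i\le m),\qquad\varphi_i(\tau)=\varphi(\tau)\quad(m<i<n).
\end{equation}
In particular, if $\varphi(q')\ge0$ for some $q'\in(0,\frac12]$, then all indices $1<i<n$ are $q'$-outward.

\subsection{Proof of Theorem \ref{thm:ant}}

For the first bound, choose the sign of $u$ so that $\varphi(\frac12)\ge0$, and apply Lemma \ref{lem:slow}(i) to \eqref{eq:gauge}.

For the second bound, choose the sign of $u$ instead so that $\tau^-\le1-\tau^+$, and put $q_0=\tau^-\le\frac12$. Since $\varphi$ is $L$-Lipschitz and all its zeros lie in $[q_0,1-q_0]$,
\[
-L(1-q_0-\tau)^+\le\varphi(\tau)\le L(\tau-q_0)^+ .
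\]
This is \eqref{eq:sector} with $q_0$ in place of $q$. Lemma \ref{lem:product} gives $\lambda(f,\Path_N)\le\Lambda(q_0)+2L/(N-1)$ for all $N$. The hypothesis then implies $\Lambda(q)\le\Lambda(q_0)$, so $q_0\le q$.

If $q_0>0$, all indices $1<i<n$ of \eqref{eq:gauge} are $q_0$-outward. Lemma \ref{lem:slow}(iii) gives
\[
\lambda(f,\Path_n^-)\le2L\Big(\frac{q_0}{1-q_0}\Big)^{m-1}\le2L\Big(\frac{q}{1-q}\Big)^{m-1}.
\]
If $q_0=0$, then $\varphi(0)=0$. For every $\delta>0$, the state with $y_i=-\delta$ for $i\le m$ and $y_i=\delta$ for $i>m$ is then an equilibrium with $E>0$. So the rate is zero. \qed

\section{Conclusions}\label{sec:concl}

We compared the convex hull and hyperrectangle conditions for memoryless Lipschitz protocols on fixed undirected graphs. In dimension at least two, anonymous convex hull protocols with directional derivatives at agreement cannot beat linear averaging on a path. The strict hyperrectangle condition with $\gamma<L/2$ permits a size-independent rate on all connected cooperative graphs, and we determined its optimal value. For anonymous, directionally differentiable hyperrectangle protocols, such a rate requires oriented axes and is destroyed by one antagonistic edge.

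We do not know whether Theorems \ref{thm:hull} and \ref{thm:ant} hold without Assumption \ref{as:dir}. The proof of \eqref{eq:fast} uses a fixed undirected graph and exactly aligned compasses. The optimal rates for directed graphs, switching graphs, and mismatched compasses are not determined here.

\noindent{\bf\large Appendix}

\medskip
The following lemma is a one-sided version of the linearization step in \cite{OT10}.

\begin{lem}\label{lem:blow}
Let $f$ satisfy Assumptions \ref{as:lip}, \ref{as:dir}, and \ref{as:box}. Then $\bar f$ is positively homogeneous and satisfies the same assumptions. If $f$ is anonymous, is labeled, is $\Gamma$-equivariant, or satisfies Assumption \ref{as:hull}, then the same is true of $\bar f$.

On any signed graph $\G$, let $\bar x$ be a solution under $\bar f$, and let $x^\varepsilon$ be the solution under $f$ starting from $\varepsilon\bar x(0)$. Then $x^\varepsilon(t)/\varepsilon\to\bar x(t)$ as $\varepsilon\downarrow0$, for every $t\ge0$. In particular, $\lambda(f,\G)\le\lambda(\bar f,\G)$.
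\end{lem}

{\it Proof.} The rules $f^i_\varepsilon(z)=f^i(\varepsilon z)/\varepsilon$ are $L$-Lipschitz and converge pointwise to $\bar f^i$. They therefore converge uniformly on compact sets. The limit is $L$-Lipschitz and positively homogeneous. The cones in Assumptions \ref{as:hull} and \ref{as:box} are closed and do not change when $z$ is multiplied by a positive number, so these conditions pass to the limit. The symmetries and the dependence on degrees or labels pass to the limit as well.

The function $x^\varepsilon/\varepsilon$ solves \eqref{eq:sys} with the rules $f^i_\varepsilon$, and Gronwall's inequality gives its convergence to $\bar x$. Suppose that the estimate in Definition \ref{def:rate} holds for $f$. It applies to $x^\varepsilon$ for small $\varepsilon$. Dividing by $\varepsilon$ and passing to the limit gives $E(\bar x(t))\le Ce^{-\lambda t}E(\bar x(0))$. \qed

\end{document}
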